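# Ergodicity of Adaptive Langevin Algorithms under a Sharp Upper Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis-adjusted Langevin algorithm with untruncated drift, when its proposal covariance $h\Gamma$ is adapted within a compact set of positive definite matrices. Let the target be proportional to $e^{-U}$, where $\nabla U$ is $L$-Lipschitz and, at infinity, either $|\nabla U|\to\infty$ or $\|\nabla^2U\|=o(|\nabla U|^2)$. We prove that every diminishing adaptation is ergodic if $L\|h\Gamma\|<2$, even when none of the kernels is geometrically ergodic. For convex $U$ the bound is $4$, and this constant cannot be increased in any dimension. For smooth targets with tails $\exp(-\gamma|x|^\beta)$, the guarantee holds for every compact parameter set when $0<\beta<2$, and only for single points when $\beta>2$. For a Gaussian target with $\Gamma$ fixed and $h$ adapted, the best possible bound on $h\Gamma$, relative to the target covariance, is $6+2\sqrt5$.

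## 1 Introduction

A Metropolis–Hastings algorithm samples from a density $\pi$ by proposing moves and rejecting some of them. An adaptive algorithm also changes its proposal during the run. Every kernel it uses preserves $\pi$, but the resulting process need not converge. We ask which sets of Langevin proposals give convergence for every rule of adaptation that dies out over time.

### 1.1 Metropolis-adjusted Langevin algorithms

Throughout, $\pi\propto e^{-U}$ is a probability density on $\mathbb R^d$ with $U\in C^1$. We combine the step size $h$ and the preconditioner $\Gamma$ into one positive definite matrix $A=h\Gamma$. The Langevin proposal density $q_A(x,\cdot)$ is normal with covariance $A$ and mean
$$T_A(x)=x-\tfrac12A\nabla U(x).$$
Put $\delta_A(x,y)=\log\frac{\pi(x)q_A(x,y)}{\pi(y)q_A(y,x)}$. Expanding the squares gives
$$\begin{aligned}\delta_A(x,y)={}&U(y)-U(x)-\tfrac12\langle\nabla U(x)+\nabla U(y),y-x\rangle\\&+\tfrac18\big(\nabla U(y)^TA\nabla U(y)-\nabla U(x)^TA\nabla U(x)\big).\end{aligned}\tag{1}$$
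The density of accepted moves and the acceptance probability are
$$p_A(x,y)=q_A(x,y)\min\{1,e^{-\delta_A(x,y)}\},\qquad \alpha_A(x)=\int p_A(x,y)\,dy.$$
The kernel of the Metropolis-adjusted Langevin algorithm (MALA) is
$$P_Af(x)=\int p_A(x,y)f(y)\,dy+(1-\alpha_A(x))f(x).$$

### 1.2 Choosing the parameter set

Marshall and Roberts [11] proved that adaptive MALA is ergodic under diminishing adaptation, eigenvalue bounds on $\Gamma$, and uniform versions of two conditions from [15]. The first is $\liminf_{|x|\to\infty}(|x|-|T_A(x)|)>0$. The second, *inward convergence*, requires the region of certain acceptance to agree asymptotically with $\{|y|\le|x|\}$ under the proposal. For $U=\gamma|x|^\beta$ they obtain the range $1<\beta<2$, and $\beta=2$ with a restricted step size.

Other results for adaptive MALA truncate the drift, as in Atchadé [1], or treat step-size adaptation for targets with $\nabla U\to0$, as in Atchadé and Fort [3].

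For a fixed kernel, Durmus and Moulines [8] replaced inward convergence by a bounded Hessian and strong convexity outside a ball, with an extension to polynomially decaying curvature. Their step-size bound deteriorates with the dimension and the condition number. For strongly log-concave targets, Liu and Tong [10] proved a uniform acceptance bound and a spectral gap at small step sizes. Qin [13, Proposition G.1] proved a spectral gap for smooth strongly log-concave targets when $h\le1/(Ld)$. These papers give quantitative rates, which we do not pursue.

Our main result, Theorem 3.4, assumes a tail condition and bounds on the large-scale curvature of $U$. It needs neither inward convergence nor convexity. Its step-size bounds do not involve the dimension or a condition number, and it applies to kernels that are not geometrically ergodic. Theorem 3.6 shows that its upper curvature bound is optimal. Section 4 treats the algorithm of [11], and Section 5 treats their family of targets for every $\beta>0$.

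The conditions of [11] contain no curvature bound, so they are not formally a special case of ours. However, our theorem covers every case of $U=\gamma|x|^\beta$ for which they are verified in [11].

## 2 Adaptive MCMC algorithms

Let $\mathcal L$ be a nonempty compact set of positive definite matrices. An *adaptive chain* is a process $(X_n,A_n)$ in $\mathbb R^d\times\mathcal L$, adapted to a filtration $(\mathcal F_n)$, such that $\mathbb P(X_{n+1}\in\cdot\mid\mathcal F_n)=P_{A_n}(X_n,\cdot)$. Its initial law is arbitrary. It is *ergodic* if the law of $X_n$ tends to $\pi$ in total variation.

**Condition 2.1 (Local diminishing adaptation).** For every compact $K\subset\mathbb R^d$,
$$D_n(K):=\sup_{x\in K}\|P_{A_{n+1}}(x,\cdot)-P_{A_n}(x,\cdot)\|_{TV}\to0\quad\text{in probability}.$$

The map $(A,x)\mapsto p_A(x,\cdot)$ is continuous into $L^1$, because $p_A(x,y)$ is jointly continuous and dominated by $q_A(x,y)$. So Condition 2.1 holds whenever $\|A_{n+1}-A_n\|\to0$ in probability.

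The condition in [11, 14] takes the supremum over all of $\mathbb R^d$, which is much stronger for untruncated MALA. For a standard normal target, that supremum equals $1$ for any two distinct step sizes in $(0,4)$.

**Definition 2.2.** The set $\mathcal L$ is *safe* if every adaptive chain satisfying Condition 2.1 is ergodic. It *fails* if some adaptive chain satisfies
$$\mathbb P(A_{n+1}\ne A_n)\to0\qquad\text{and}\qquad\mathbb P(|X_n|\le1)\to0.$$

A set that fails is not safe, even under the stronger notion of diminishing adaptation.

The next proposition is a variant of results of Atchadé and Fort [2] and of Bai, Roberts and Rosenthal [4]. We include a proof because Condition 2.1 is only local. Here and below, $c$ and $C$ are positive constants that do not depend on $x$ or on $A\in\mathcal L$.

**Proposition 2.3.** Let $V\ge1$ be continuous, with $V(x)\to\infty$ as $|x|\to\infty$. Suppose that for some $\eta\in(0,1]$ and some compact $K$,
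$$P_AV\le V-cV^\eta+C\mathbf 1_K\qquad\text{for all }A\in\mathcal L.\tag{2}$$
Then $\mathcal L$ is safe. Under Condition 2.1 we also have $n^{-1}\sum_{j=1}^nf(X_j)\to\pi(f)$ in probability for bounded measurable $f$.

*Proof.* **Tightness.** We may assume $\eta<1$. Following [7], put $r=1/(1-\eta)>1$ and $H(v,t)=(v^{1/r}+ct/r)^r$. This function is increasing and concave in $v$. Concavity of $v^{1/r}$ gives $H(v-cv^\eta,t+1)\le H(v,t)$. By Jensen's inequality, $H(V(X_{j+t}),t)$, stopped on entering $K$, is a supermartingale. Hence
$$\mathbb P(X_j,\dots,X_{j+k-1}\notin K\mid\mathcal F_j)\le CV(X_j)k^{-r}.$$
Also, (2) gives $\mathbb E[V(X_n);X_{n-k}\in K]\le Ck$ for $k\ge1$. Decomposing by the last visit to $K$, we get for $u>\sup_KV$
$$\mathbb P(V(X_n)>u)\le\mathbb P(X_0,\dots,X_n\notin K)+C\sum_{k\ge1}\min\{k^{-r},k/u\}.$$
The first term vanishes as $n\to\infty$, and the second as $u\to\infty$. So $(X_n)$ is tight for every adaptive chain.

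**Fixed kernels.** A Metropolis–Hastings chain with positive target and proposal densities converges in total variation from every point [17]. Thus $e_N(A,x)=\|P_A^N(x,\cdot)-\pi\|_{TV}$ decreases to $0$.

The measure $P_A^N(x,\cdot)$ has an atom of mass $(1-\alpha_A(x))^N$ and a density $f_N$, where
$$f_{N+1}=(1-\alpha_A(x))^Np_A(x,\cdot)+f_NP_A.$$
By induction, $f_N$ is $L^1$-continuous in $(A,x)$, so $e_N$ is continuous. By Dini's theorem, $e_N\to0$ uniformly on $\mathcal L\times K_1$ for each compact $K_1$.

**Comparison.** For $0\le f\le1$,
$$\mathbb E[f(X_{n+N})\mid\mathcal F_n]-P_{A_n}^Nf(X_n)=\sum_{j=0}^{N-1}\mathbb E\big[(P_{A_{n+j}}-P_{A_n})P_{A_n}^{N-j-1}f(X_{n+j})\mid\mathcal F_n\big].$$
Given $\varepsilon>0$, choose $K_1$ by tightness, then $N$ by uniform convergence, and then a compact $K_2$ by tightness again. This gives, for all $n$ and all such $f$,
$$\mathbb E\big|\mathbb E[f(X_{n+N})\mid\mathcal F_n]-\pi(f)\big|\le\varepsilon+N\sum_{i=n}^{n+N-2}\mathbb E D_i(K_2).\tag{3}$$
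Condition 2.1 now gives ergodicity. The right side of (3) also bounds $|\mathbb E[(f(X_j)-\pi(f))(f(X_{n+N})-\pi(f))]|$ for $j\le n$. Hence the averages converge in $L^2$. □

## 3 Ergodicity of the adaptive algorithm

Write $|v|_A^2=v^TA^{-1}v$. We use two conditions.

**Condition 3.1 (Large-scale curvature).** There are $m\ge0$, $\ell>0$ and $C_0\ge0$ such that, for all $x,y$ and all $A\in\mathcal L$,
$$-\tfrac m2|y-x|_A^2-C_0\le U(y)-U(x)-\langle\nabla U(x),y-x\rangle\le\tfrac\ell2|y-x|_A^2+C_0,$$
and one of the following holds:

- (a) $\ell<4$ and $m<2\sqrt2-2$;
- (b) $\ell<2$ and $m<2$.

The constant $C_0$ may be arbitrarily large, so the condition does not bound the Hessian at any given point.

**Condition 3.2 (Tails).** Either $|\nabla U(x)|\to\infty$ as $|x|\to\infty$, or $U$ is $C^2$ with $\nabla U\neq0$ outside a ball and $\|\nabla^2U(x)\|/|\nabla U(x)|^2\to0$.

We use a negative power of $\pi$ as the drift function, as [16] did for random walk Metropolis. The difficulty is that $\alpha_A(x)$ may be exponentially small. We show that, when the gradient is large, uphill moves are still rare compared with $\alpha_A(x)$.

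**Lemma 3.3.** Assume Conditions 3.1 and 3.2. Then $U(x)\to\infty$ as $|x|\to\infty$. Normalise $\min U=0$, and put $s=2/(4+m)$ in case (a) and $s=1/2$ in case (b). Then $V=e^{sU}$ satisfies (2) for some $\eta>0$. If $m=0$ and $\liminf_{|x|\to\infty}|\nabla U(x)|>0$, one may take $\eta=1$.

*Proof.* The change of variables $x\mapsto A^{-1/2}x$ reduces each kernel to the case $A=I$. Condition 3.1 then holds in the Euclidean norm. Condition 3.2 holds uniformly in $A$, since $\mathcal L$ is compact. We drop the subscript $A$ and write
$$g=\nabla U(x),\quad v=y-x,\quad w=\nabla U(y)-g,\quad\Delta=U(y)-U(x).$$
The upper bound in Condition 3.1 gives
$$\int_{|v|\le1}e^{-U(x+v)}dv\ge ce^{-U(x)}\int_{|v|\le1}e^{-\langle g,v\rangle}dv\ge ce^{-U(x)}.$$
Since $e^{-U}$ is integrable, $U(x)\to\infty$.

Let $\phi$ be the standard normal density, and put $Z=y-T(x)$ and $Z'=x-T(y)$. Then
$$p(x,y)=\min\{\phi(Z),e^{-\Delta}\phi(Z')\},\qquad p(x,y)e^{s\Delta}\le\phi(Z)^{1-s}\phi(Z')^s.\tag{4}$$
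With $S(x)=\int p(x,y)e^{s\Delta}dy$ we have
$$PV-V=(S-\alpha)V.\tag{5}$$
By (4), $S\le C$. It therefore suffices to prove (2) for large $|x|$.

**Step 1: consequences of Condition 3.1.** We use the co-coercivity argument of convex optimisation, with an additive error as in the inexact oracles of [6]. For any $M\ge\ell+m$, the function
$$E(y,x)=U(y)-U(x)-\langle\nabla U(x),y-x\rangle+\tfrac m2|y-x|^2$$
lies between $-C_0$ and $\frac M2|y-x|^2+C_0$. It satisfies
$$E(z,y)=E(z,x)+E(x,y)-\langle w+mv,z-x\rangle.$$
Taking $z=x+(w+mv)/M$ gives
$$\Delta\le\langle\nabla U(y),v\rangle+\tfrac m2|v|^2-\frac{|w+mv|^2}{2M}+2C_0.\tag{6}$$
Take $M=\ell+m$, add (6) to its version with $x$ and $y$ exchanged, and complete the square. The result is
$$\big|w-\tfrac{\ell-m}2v\big|\le\tfrac{\ell+m}2|v|+C.\tag{7}$$
Since $T(y)-T(x)=v-w/2$ and $\ell<4$, it follows that
$$|T(y)-T(x)|\le b|y-x|+C,\qquad b:=1+m/2.\tag{8}$$

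**Step 2: large gradients in case (a).** We estimate both $\alpha$ and $S$ in terms of
$$R=x-T(T(x))=\tfrac12\big(g+\nabla U(T(x))\big).$$
First take $y=T(x)$. Then $v=-g/2$ and $R=g+w/2$, so (7) gives
$$|R|\ge(1-\ell/4)|g|-C.\tag{9}$$
Apply (6) at the same point with $M=4+m$. Here $\nabla U(y)=2R+2v$ and $w+mv=2R+Mv$. The terms containing $v$ cancel, leaving
$$0\le U(T(x))\le U(x)-s|R|^2+2C_0.\tag{10}$$

Now let $y$ satisfy $|Z|\le1$. By (9), $|\nabla U(T(x))|\le C(1+|R|)$. So (10) and Condition 3.1 give $\Delta\le-s|R|^2+C(1+|R|)$. By (8), $|Z'|\le|R|+C$. Integrating $p$ over these $y$ gives
$$\alpha(x)\ge\exp\{-(\tfrac12-s)|R|^2-C(1+|R|)\}.\tag{11}$$

For arbitrary $y$, (8) gives $|R|\le|Z'|+b|Z|+C$. Since $sb=1-s$,
$$(1-s)|Z|^2+s|Z'|^2\ge\big((1-s)|Z|+s|Z'|\big)^2\ge(s|R|-C)_+^2.$$
Use this bound on a fraction $1-\varepsilon$ of the exponent in (4), and integrate the remaining Gaussian factor. For each $\varepsilon\in(0,1)$,
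$$S(x)\le C_\varepsilon\exp\{-\tfrac{1-\varepsilon}2(s|R|-C)_+^2\}.\tag{12}$$

The assumption $m<2\sqrt2-2$ is equivalent to $\frac12-s<\frac12s^2$. So (9), (11) and (12) show that $S/\alpha\to0$ as $|g|\to\infty$. By (10) and (11), we also have $\alpha\ge ce^{-s^2|R|^2/2}\ge cV^{-1/2}$. Thus there is a constant $G$ such that $PV\le V-cV^{1/2}$ whenever $|g|\ge G$.

**Step 3: large gradients in case (b).** Condition 3.1 gives
$$S(x)\le\int\phi(v+g/2)e^{\Delta/2}dv\le Ce^{-|g|^2/8}\int e^{-(2-\ell)|v|^2/4}dv\le Ce^{-|g|^2/8}.$$
Fix $t\in(0,\frac12)$ and suppose $|v+tg|\le1$. Then $|Z|\le(\frac12-t)|g|+1$, and (8) gives $|Z'|\le(\frac12+bt)|g|+C$. Hence
$$\Delta+\tfrac12|Z'|^2\le\Big(\tfrac18-(1-\tfrac b2)t+\tfrac{\ell+b^2}2t^2\Big)|g|^2+C(1+|g|).$$
Since $b<2$, a small enough $t$ yields $\alpha(x)\ge ce^{-k|g|^2}$ for some $k<1/8$. Again $S/\alpha\to0$ as $|g|\to\infty$.

Moreover, $0\le U(x-g/\ell)\le U(x)-|g|^2/(2\ell)+C_0$, so $\alpha\ge cV^{-\ell/2}$. Thus there is a constant $G$ such that $PV\le V-cV^{1-\ell/2}$ whenever $|g|\ge G$.

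**Step 4: bounded gradients.** It remains to treat large $|x|$ with $|g|\le G$. This case arises only under the second alternative of Condition 3.2.

Fix $\varepsilon\in(0,\frac14)$. Outside a large ball, $1/|\nabla U|$ has gradient of norm at most $\varepsilon$. Since $\varepsilon$ is arbitrary, integration along rays gives $1/|g|=o(|x|)$. Put $\rho=\varepsilon^{-1/2}/|g|$. For large $|x|$ it follows that $|\nabla U|\le2|g|$ and $\|\nabla^2U\|\le4\varepsilon|g|^2$ on the ball of radius $\rho$ about $x$.

For $|v|\le\rho$, Taylor's theorem and (1) give
$$|\Delta-\langle g,v\rangle|\le2\varepsilon|g|^2|v|^2\le2,\qquad|\delta|\le C\varepsilon|g|^2(1+|v|^2),$$
with $C$ independent of $\varepsilon$. Therefore
$$\big|\min\{1,e^{-\delta}\}(e^{s\Delta}-1)-(e^{s\langle g,v\rangle}-1)\big|\le C\varepsilon|g|^2(1+|v|^2)e^{G|v|}.$$
By (4) and Chebyshev's inequality, the integrals of $q$ and of $pe^{s\Delta}$ over $|v|>\rho$ are at most $C\rho^{-2}=C\varepsilon|g|^2$. Under the proposal, $v\sim N(-g/2,I)$. So for small $\varepsilon$ and large $|x|$,
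$$PV/V-1\le e^{-s(1-s)|g|^2/2}-1+C\varepsilon|g|^2\le-c|g|^2.\tag{13}$$

To bound $|g|$ from below, choose $r$ with $\nabla U\ne0$ and $\|\nabla^2U\|\le\frac s4|\nabla U|^2$ on $\{|z|\ge r\}$. Follow the flow $\dot z=-\nabla U(z)/|\nabla U(z)|^2$ from $x$. It stays in a compact sublevel set and decreases $U$ at unit rate. It must therefore reach $\{|z|=r\}$ by time $U(x)$. Until then, $\log|\nabla U|$ changes at rate at most $s/4$. Hence $|g|^2\ge cV^{-1/2}$, and (13) gives $PV\le V-cV^{1/2}$. This completes the proof of (2).

**Step 5: the case $m=0$.** Substitute (6), with $M=\ell$, into (1) and use $v=Z-g/2$. This gives
$$\delta\le\tfrac12\langle w,Z\rangle-\Big(\frac1{2\ell}-\frac18\Big)|w|^2+2C_0\le\frac{\ell|Z|^2}{2(4-\ell)}+2C_0.$$
Hence $\alpha\ge e^{-2C_0}(1-\ell/4)^{d/2}$ everywhere. Now (5) gives $\eta=1$ for large gradients. If $\liminf|\nabla U|>0$, then (13) gives $\eta=1$ for bounded gradients. □

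**Theorem 3.4.** Under Conditions 3.1 and 3.2, every adaptive chain in $\mathcal L$ that satisfies Condition 2.1 is ergodic, and it obeys the weak law of large numbers for bounded functions. If also $m=0$ and $\liminf_{|x|\to\infty}|\nabla U|>0$, the kernels are simultaneously geometrically ergodic in the sense of [11].

*Proof.* Combine Lemma 3.3 with Proposition 2.3. Simultaneous geometric ergodicity requires (2) with $\eta=1$ and a uniform minorisation on $K$. The minorisation holds because $p_A(x,y)$ is positive and jointly continuous. □

### 3.1 Alternative regularity conditions

**Corollary 3.5.** Under Condition 3.2, $\mathcal L$ is safe in each of the following cases.

1. $\nabla U$ is $L$-Lipschitz and $L\|A\|<2$ for all $A\in\mathcal L$.
2. $U$ is convex, $\nabla U$ is $L$-Lipschitz and $L\|A\|<4$ for all $A\in\mathcal L$.
3. $U$ is $C^2$ outside a ball, and there the eigenvalues of $A\nabla^2U(x)$, $A\in\mathcal L$, all lie in a fixed compact subinterval of $(2-2\sqrt2,\,4)$ or of $(-2,2)$.

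*Proof.* In the first two cases Condition 3.1 holds with $C_0=0$. In the third, integrate the Hessian along the segment from $x$ to $y$. The segment meets the ball in at most one interval, on which $\nabla U$ is bounded. This adds an error of at most $C|y-x|$, which is absorbed by slightly increasing $m$ and $\ell$ and choosing $C_0$ large. □

**Example.** Let $d=1$ and let $U'$ be odd and continuous. On $[0,\infty)$, let $U'$ rise with slope $1$ to the value $3k$ and then fall with slope $-1$ to the value $k$, successively for $k=1,2,\dots$. By Corollary 3.5, every compact set of step sizes in $(0,2)$ is safe.

Let $x_k$ be the end of the $k$th fall, and fix $h<2$. With probability tending to one, the proposal $y$ from $x_k$ lies within that fall. There (1) gives $\delta=h(U'(y)^2-k^2)/8$, which tends to infinity in probability. So the continuous function $\alpha_h$ has infimum zero, and this excludes geometric ergodicity [16, Section 5]. The theorem of [11] therefore applies to none of these step sizes.

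### 3.2 Sharpness of the upper bound

**Theorem 3.6.** Let $d\ge1$.

1. For any $4<h_0<h_1$ there is a strongly convex $U$ with $1$-Lipschitz gradient for which $\{h_0I,h_1I\}$ fails. Hence the constant $4$ in Condition 3.1 and Corollary 3.5(2) cannot be increased.
2. Suppose $U(x)/|x|^2\to\infty$ and $U(x)/|\nabla U(x)|^2\to0$ as $|x|\to\infty$. Then $\mathcal L$ fails whenever it contains two matrices whose difference is positive definite.

*Proof.* See Appendix A. □

## 4 The algorithm of Marshall and Roberts

Algorithm 2 of [11] changes $h$ at every step, and replaces $\Gamma$ at deterministic times $t_i$ with $t_i-t_{i-1}\to\infty$. We take it in the following form, with the safeguards made explicit.

- The step size stays in a compact interval of $(0,\infty)$, and $|h_{n+1}-h_n|\le c_n$ for a deterministic sequence $c_n\to0$.
- At time $t_i$, clip every coordinate of $X_{t_{i-1}+1},\dots,X_{t_i}$ to a fixed bounded interval. Form the sample covariance, add $\epsilon I$ for a fixed $\epsilon>0$, and rescale to determinant one. The result is $\Gamma_i$.

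Let $\mathcal L$ be the closure of the set of attainable matrices $h\Gamma$. It is compact. Let $\Gamma_*$ be the matrix obtained in the same way from the covariance of the clipped vector under $\pi$. Diminishing adaptation is not automatic here, since $\Gamma$ could jump at each $t_i$.

**Corollary 4.1.** If Conditions 3.1 and 3.2 hold for this $\mathcal L$, then $\Gamma_i\to\Gamma_*$ in probability and the algorithm is ergodic.

*Proof.* Inequality (3) holds for every adaptive chain. Between consecutive times $t_i$ only $h$ changes, so the corresponding terms $D_n(K_2)$ tend to zero uniformly. The second-moment argument after (3) then shows that the average of any bounded $f$ over the $i$th window tends to $\pi(f)$ in probability.

Applying this to the clipped coordinates and their products gives $\Gamma_i\to\Gamma_*$. Hence $\|A_{n+1}-A_n\|\to0$ in probability along all $n$, and Theorem 3.4 applies. □

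## 5 Application to a family of exponential models

Suppose that $U\in C^1$ and that, outside a compact set,
$$U(x)=\gamma(x^T\Sigma^{-1}x)^{\beta/2},\qquad\gamma,\beta>0,\tag{14}$$
with $\Sigma$ positive definite. When $\beta=2$ we normalise $\gamma=1/2$. Let $\lambda(A)$ be the largest eigenvalue of $A\Sigma^{-1}$.

**Theorem 5.1.** For the targets (14):

1. If $0<\beta<2$, every $\mathcal L$ is safe.
2. If $\beta=2$, then $\mathcal L$ is safe whenever $\max_{A\in\mathcal L}\lambda(A)<4$.
3. If $\beta>2$, a single point is safe and every other $\mathcal L$ fails.

*Proof.* We have $\|\nabla^2U\|/|\nabla U|^2=O(|x|^{-\beta})$, so Condition 3.2 holds. The Hessian tends to $0$ if $\beta<2$, and equals $\Sigma^{-1}$ in the tails if $\beta=2$. Corollary 3.5 gives the first two claims. A single point gives ordinary MALA, which is ergodic. The remaining claim is proved in Appendix A.2. □

In particular, the range $0<\beta\le1$, which is excluded in [11], needs no further restriction on the parameters.

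The bound $4$ for $\beta=2$ agrees with the one in [11]. For an exactly Gaussian target, the room for improvement depends on what is adapted.

**Theorem 5.2.** Let $\pi=N(0,\Sigma)$.

1. Fix $\Gamma$ and let $\mathcal L=\{h\Gamma:h_-\le h\le h_+\}$, with $h_->0$. In every dimension, $\mathcal L$ is safe if $\lambda(h_+\Gamma)<6+2\sqrt5$. It fails if $\lambda(h_+\Gamma)\ge6+2\sqrt5$ and $\lambda(h_-\Gamma)\le2$.
2. For every $\Lambda>4$, the set $\{A:2\Sigma\preceq A\preceq\Lambda\Sigma\}$ fails in all sufficiently large dimensions. The offending chain can be chosen with $\det A_n$ constant and $|X_n|\to\infty$ almost surely.

*Proof.* See Appendix B. □

### 5.1 Comparison with truncated MALA

The tail conditions for the truncated algorithm of [1] hold in (14) when $\beta>1$. Theorem 5.1 shows that truncation is not needed for ergodicity when $\beta<2$. When $\beta>2$, compactness and diminishing adaptation do not suffice. One must then modify the proposal or use more information about the adaptation rule.

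## 6 Concluding remarks

Geometric ergodicity does not mark the boundary of safe adaptation. What matters in our arguments is the mean holding time $1/\alpha_A(x)$, compared with the cost of reaching $x$. Lemma 3.3 keeps the holding time below a power of $1/\pi(x)$ that the drift function can absorb. The examples in Appendix A reach a state with one parameter and then stay there with another.

We have kept the assumption that $\mathcal L$ is compact, and Condition 3.2 excludes polynomial tails. We do not decide the boundary case $\ell=4$. Nor do we claim that the bounds on $m$, or the constant $2$ in Corollary 3.5, are optimal. The exact Gaussian threshold in a fixed dimension $d\ge2$, with $\Gamma$ adapted, remains open.

Finally, our counterexamples use specially designed rules whose adaptation diminishes in probability. They do not show that any particular practical tuning rule fails.

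## A Construction of non-ergodic adaptations

Non-ergodic adaptive and adversarial chains were constructed for other kernels in [5, 9]. We use regeneration, implemented retrospectively as in [12]. Let $B$ be the closed unit ball.

**Lemma A.1.** Suppose that $A^0,\dots,A^J\in\mathcal L$ satisfy
$$\int_B\int_{(B^c)^J}\prod_{j=1}^J\frac{p_{A^{j-1}}(x_{j-1},x_j)}{\alpha_{A^j}(x_j)}\,dx_1\cdots dx_J\,dx_0=\infty.\tag{15}$$
Then $\mathcal L$ fails.

*Proof.* Let $\varepsilon>0$ be the minimum of $p_A(x,y)$ over $\mathcal L\times B\times B$. After an accepted move from $x\in B$ to $y\in B$ under $A$, declare a regeneration with probability $\varepsilon/p_A(x,y)$. Given the past, a regeneration occurs at time $n+1$ with probability $\varepsilon|B|\mathbf 1_B(X_n)$, and the new state is then uniform on $B$.

Start with a regeneration. Use the parameter $A^{\min(j,J)}$ when $j$ moves have been accepted since the last regeneration. The cycles are independent and identically distributed.

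Consider the event that the first $J$ accepted moves of a cycle land outside $B$. Counting only the holding time after the $J$th move shows that the mean cycle length is at least $|B|^{-1}$ times the integral in (15). It is therefore infinite. By the renewal theorem, the probability $u_n$ of a regeneration at time $n$ tends to zero. This also holds if a cycle can last forever. Hence
$$\mathbb P(X_n\in B)=u_{n+1}/(\varepsilon|B|)\to0.$$
Let $r_k$ be the probability that step $k$ of a cycle is one of its first $J$ accepted moves. Then $\sum_kr_k\le J$, and dominated convergence gives
$$\mathbb P(A_n\ne A_{n-1})\le u_n+\sum_{k=1}^nr_ku_{n-k}\to0.\qquad\square$$

### A.1 Proof of Theorem 3.6(1)

For $k<1$ close to $1$, take
$$U(x)=\tfrac12\max(x_1,0)^2+\tfrac k2\min(x_1,0)^2+\tfrac12\sum_{i\ge2}x_i^2.$$
For $A=hI$ with $h\in\{h_0,h_1\}$, we have $p_h=C_he^{-\Phi_h}$, where
$$\Phi_h(x,y)=\max\Big\{\frac{|y-T_h(x)|^2}{2h},\ U(y)-U(x)+\frac{|x-T_h(y)|^2}{2h}\Big\}.$$
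Both $\Phi_h$ and $I_h(x)=\min_y\Phi_h(x,y)$ are continuous and positively homogeneous of degree two. Since $\Phi_h\ge(1-\varepsilon)I_h(x)+\varepsilon|y-T_h(x)|^2/(2h)$,
$$\alpha_h(x)\le C_\varepsilon e^{-(1-\varepsilon)I_h(x)}\qquad(0<\varepsilon<1).\tag{16}$$

We locate the minimisers for $x=\pm e_1$. They lie on the first axis, so we work in one dimension.

First let $k=1$ and $x=1$, and put $\rho=1-h/2<-1$. The two functions in the maximum are convex. At $y=-1$ they have the same positive value, and their slopes are
$$-(1+\rho)/h>0\qquad\text{and}\qquad-1-\rho(1+\rho)/h<0.$$
So $-x$ is the unique minimiser. By symmetry the same holds for $x=-1$.

For $k$ close to $1$, the minimum stays positive, all minimisers lie near $-x$, and the two slopes keep their signs there. Thus a minimiser is a point where the two functions agree, that is, a zero of $\delta_h$. By (1), for $z>0$,
$$\delta_h(1,-z)=\tfrac12(1-k)z+\tfrac h8(k^2z^2-1).$$
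This has a unique positive root $z_h$, given by $h=4(1-k)z_h/(1-k^2z_h^2)$. The root is strictly increasing in $h$. The minimiser from $e_1$ is $-z_he_1$. By antisymmetry and homogeneity of $\delta_h$, the minimiser from $-e_1$ is $e_1/z_h$.

Take $A^j=h_1I$ for odd $j$ and $A^j=h_0I$ for even $j$. Put $\xi_1=e_1$, and let $\xi_{j+1}$ minimise $\Phi_{A^j}(\xi_j,\cdot)$. Then $\xi_{2j+1}=(z_{h_1}/z_{h_0})^je_1$, which tends to infinity. Fix an odd $J$ with $I_{h_1}(\xi_J)>\Phi_{h_0}(0,e_1)$.

Restrict (15) to $|x_j-t\xi_j|\le1$ for $1\le j\le J$, and let $t\to\infty$. Apply (16). Since $\Phi_{A^j}(\xi_j,\xi_{j+1})=I_{A^j}(\xi_j)$, the intermediate terms cancel, and the logarithm of the integrand is at least
$$t^2\big(I_{h_1}(\xi_J)-\Phi_{h_0}(0,e_1)\big)-o(t^2).$$
So (15) holds. □

### A.2 Proof of Theorems 3.6(2) and 5.1(3)

Write $g=\nabla U(y)$. In both settings, $|y|^2$ and $U(y)$ are $o(|g|^2)$ as $|y|\to\infty$. Uniformly in $x\in B$, the definition of $p_A$ gives
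$$\log p_A(x,y)\ge-\tfrac18g^TAg-o(|g|^2).$$

To bound $\alpha_A(y)$, split the proposals $z$ at $|z|=\varepsilon|g|$. Inside this ball, $q_A(y,z)\le C\exp(-\frac18g^TAg+C\varepsilon|g|^2)$ for large $|y|$. Outside it, $p_A(y,z)\le Ce^{U(y)-U(z)}$. Since $U(z)/|z|^2\to\infty$, the outer integral is eventually below $e^{-M|g|^2}$ for every $M$. As $\varepsilon$ is arbitrary,
$$\log\alpha_A(y)\le-\tfrac18g^TAg+o(|g|^2).$$
Therefore
$$\log\frac{p_{A^0}(x,y)}{\alpha_{A^1}(y)}\ge\tfrac18g^T(A^1-A^0)g-o(|g|^2).$$
If $A^1-A^0$ is positive definite, (15) holds with $J=1$.

For (14) with $\beta>2$, label any two distinct matrices so that $A^1-A^0$ has a positive eigenvalue. For large $|y|$, the vector $g$ is parallel to $\Sigma^{-1}y$. So $g^T(A^1-A^0)g\ge c|g|^2$ for large $y$ in an open cone, and (15) holds again. □

## B Proof of Theorem 5.2

A linear change of variables makes $\Sigma=I$. For $A=\operatorname{diag}(a_i)$, put $\rho_i=1-a_i/2$. The proposal has independent coordinates $y_i\sim N(\rho_ix_i,a_i)$, and
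$$\delta=\tfrac18\sum_ia_i(y_i^2-x_i^2).$$
Let $\mu$ be such that $w_i=1+\mu a_i^2/4>0$ for all $i$. Completing the square gives $qe^{-\mu\delta}=N_\mu q^\mu$. Here $q^\mu$ has independent coordinates $N(\rho_ix_i/w_i,\,a_i/w_i)$, and
$$N_\mu(x)=\prod_iw_i^{-1/2}\exp\Big\{-\frac{(w_i-1)(\rho_i^2-w_i)}{2a_iw_i}x_i^2\Big\}.\tag{17}$$
Write $\mathbb E^\mu$ for expectation under $q^\mu$, and put $F_t(u)=e^{tu}\min\{1,e^{-u}\}$. Then
$$\int p\,e^{\theta\delta}dy=N_\mu\mathbb E^\mu F_{\mu+\theta}(\delta),\qquad\int_{\mathbb R}F_t=\frac1{t(1-t)}\quad(0<t<1).\tag{18}$$
In particular, $\alpha\le N_\mu$ for $0\le\mu\le1$.

Define
$$\kappa(a)=\frac{(a-4)_+^2}{4a}.$$
Then $\kappa(a)<1$ exactly when $a<6+2\sqrt5$, and $\kappa(a)/a$ is nondecreasing. For $w_i\ge1$,
$$\frac{(w_i-1)(\rho_i^2-w_i)}{a_iw_i}\le\frac{(|\rho_i|-1)_+^2}{a_i}=\kappa(a_i).\tag{19}$$
When $a_i>4$, equality holds at $\mu=2(a_i-4)/a_i^2$, where $w_i=|\rho_i|$.

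**Lemma B.1.** Let $\xi=(\xi_1,\xi')$ be standard normal in $\mathbb R^d$. Let $\sigma_n\to\infty$, and let $Q_n$ be quadratic forms with bounded coefficients. Suppose $f_n\to f$ pointwise on $\mathbb R$, with $|f_n|$ dominated by a fixed bounded integrable function. Then, for bounded measurable $\psi$,
$$\sigma_n\mathbb E\big[f_n(\sigma_n\xi_1+Q_n(\xi))\psi(\xi')\big]\to\phi_1(0)\,\mathbb E\psi(\xi')\int f,$$
where $\phi_1$ is the standard normal density on $\mathbb R$.

*Proof.* Discard the event $\max_i|\xi_i|>\sigma_n^{1/2}$, which has probability $o(1/\sigma_n)$. On its complement, $u=\sigma_n\xi_1+Q_n(\xi)$ has derivative $\sigma_n(1+o(1))$ in $\xi_1$, uniformly. Change variables from $\xi_1$ to $u$. For fixed $(u,\xi')$, the corresponding $\xi_1$ exists for large $n$ and tends to zero. Dominated convergence gives the claim. □

### B.1 Safety below $6+2\sqrt5$

Diagonalise $\Gamma$, so that $a_i=a\omega_i$ with fixed $\omega_i\in(0,1]$ and $\omega_1=1$. The parameter $a$ ranges over a compact interval with upper end $\Lambda=\lambda(h_+\Gamma)$. Choose $s\in(\kappa(\Lambda),1)$ and put
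$$W(x)=\tfrac12\sum_i\omega_ix_i^2,\qquad V=e^{sW},\qquad\theta=4s/a.$$
Then $V(y)/V(x)=e^{\theta\delta}$, so (5) holds with $S=\int pe^{\theta\delta}dy$. The function $PV$ is locally bounded, uniformly in $a$, because $p(x,y)\le Ce^{(|x|^2-|y|^2)/2}$ and $s<1$.

We claim that, uniformly in $a$,
$$\limsup_{|x|\to\infty}S/\alpha<1,\qquad\liminf_{|x|\to\infty}|x|e^{\kappa(\Lambda)W(x)}\alpha(x)>0.\tag{20}$$
These bounds give (2) for any $0<\eta<1-\kappa(\Lambda)/s$, and hence safety.

It suffices to show that every sequence of pairs $(x,a)$ with $|x|\to\infty$ has a subsequence satisfying (20). We pass to subsequences freely, and assume $a\to\bar a$.

**Case $\bar a<4$.** Each $|\rho_i|$ stays away from $1$. So $\delta\to-\infty$ in probability under the proposal, and $\alpha\to1$.

Since $\min\{1,e^{-\delta}\}\le e^{-s\delta}$, we have $S\le N_{s-\theta}$. For $\mu=s-\theta$,
$$\rho_i^2<1-s(1-\rho_i^2)\le w_i=1-s(4/a-1)a_i^2/4<1.$$
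The strict inequalities persist in the limit. So $S\to0$ by (17).

**Case $\bar a\ge4$.** Now $\theta\to\bar\theta\in(0,1)$. Let $y^\mu$ be the mean of $q^\mu$, and choose the least $\mu\ge0$ with $\delta^*:=\delta(x,y^\mu)\le0$. The value $\frac12(1-4/a)_+$ makes $w_i\ge|\rho_i|$ for every $i$, so $\mu$ does not exceed it. We may therefore assume
$$\mu\to\bar\mu\le\tfrac12(1-4/\bar a)<\tfrac12(1-\bar\theta).\tag{21}$$
Under $q^\mu$ we can write $\delta=\delta^*+\sigma\xi_1+Q(\xi)$. Here $\xi$ is standard normal, $Q$ is a quadratic form with bounded coefficients, and $\sigma$ is comparable to $|y^\mu|$.

Suppose first that $\mu=0$ along the sequence. Either $\sigma\to\infty$, or $\sigma$ is bounded and $\delta^*\to-\infty$. In both cases $|\delta|\to\infty$ in probability and $\liminf\mathbb P(\delta\le0)\ge\frac12$. Thus $S=\mathbb E^0F_\theta(\delta)\to0$ and $\liminf\alpha\ge\frac12$.

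Suppose instead that $\mu>0$ along the sequence. Then $\delta^*=0$, so $\sigma$ is comparable to $|x|$. If $\bar\mu>0$, then (18) and Lemma B.1 give
$$\frac S\alpha\to\frac{\bar\mu(1-\bar\mu)}{(\bar\mu+\bar\theta)(1-\bar\mu-\bar\theta)},$$
which is less than $1$ by (21).

If $\bar\mu=0$, then $\sigma\mathbb E^\mu F_{\mu+\theta}(\delta)$ stays bounded. On the other hand $\sigma\mathbb E^\mu F_\mu(\delta)\to\infty$, because eventually $F_\mu(u)\ge e^{tu}\mathbf 1_{u\le0}$ for each fixed $t>0$. So $S/\alpha\to0$.

In either situation $\alpha\ge cN_\mu/|x|$. By (19) and the inequality $\kappa(a_i)\le\omega_i\kappa(\Lambda)$, we have $N_\mu\ge ce^{-\kappa(\Lambda)W}$. This proves (20).

### B.2 Failure from $6+2\sqrt5$ onwards

Keep the same coordinates. Let $A^0$ correspond to $a=2$ and $A^1$ to $a=\Lambda$. Take $x\in B$, and take $y$ with $|y_i|\le1$ for $i\ge2$.

Under $A^0$ we have $\rho_1=0$, so $q_{A^0}(y,x)\ge c$ and $q_{A^0}(x,y)\ge ce^{-y_1^2/4}$. Hence $p_{A^0}(x,y)\ge ce^{-y_1^2/2}$. With $\mu=2(\Lambda-4)/\Lambda^2$,
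$$\alpha_{A^1}(y)\le N_\mu(y)\le Ce^{-\kappa(\Lambda)y_1^2/2}.$$
Since $\kappa(\Lambda)\ge1$, the ratio $p_{A^0}(x,y)/\alpha_{A^1}(y)$ is bounded below on a set of infinite volume. Lemma A.1 applies with $J=1$. This proves part 1.

### B.3 Transience with a rotating preconditioner

For $x\neq0$, let $A(x)$ have eigenvalue $\Lambda$ in the direction of $x$, and eigenvalue $2$ on the orthogonal complement. Set $A(0)=A(e_1)$ and $A_n=A(X_n)$. Then $(X_n)$ is a Markov chain and $\det A_n$ is constant.

By rotation, take $x=re_1$ and write $y=(y_1,y')$. Then
$$\Delta=\tfrac12(|y|^2-|x|^2)=\tfrac4\Lambda\delta+\tfrac12\big(1-\tfrac2\Lambda\big)|y'|^2.$$
Put $\mu=2(\Lambda-4)/\Lambda^2$ and $t=\Lambda\mu/8$. Under $q^\mu$ the mean of $y$ is $-x$, and $y'\sim N(0,\frac2{1+\mu}I_{d-1})$. The identity $qe^{-\mu\delta}=N_\mu q^\mu$ and Lemma B.1 give
$$\lim_{r\to\infty}\frac1{\alpha(x)}\int p(x,y)e^{-t\Delta}dy=\frac{\mu(1-\mu)}{\frac\mu2(1-\frac\mu2)}\Big(1+\frac{2t(1-2/\Lambda)}{1+\mu}\Big)^{-(d-1)/2}.$$
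The first factor is at most $2$, so the limit is below $1$ for large $d$. The function $e^{-t|x|^2/2}$ is then superharmonic for $(X_n)$ outside a ball.

Fix any larger ball. By optional stopping, the chain started far enough away enters it with probability at most $\frac12$. From inside the ball, a jump to such distant points has probability bounded below. So the ball is visited only finitely often, and $|X_n|\to\infty$ almost surely.

Finally, $\alpha_{A(x)}(x)\le N_\mu(x)\le e^{-\kappa(\Lambda)|x|^2/2}$. Therefore
$$\mathbb P(A_{n+1}\ne A_n)\le\mathbb E\,\alpha_{A_n}(X_n)\to0.$$
This proves part 2. □
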